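# An Error Floor for Classic and Superiorized EM with a Random Initial Image and Few Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo and Zhou observed that a random initial image damages the classic EM algorithm and their superiorized Algorithm 1, but hardly affects their relaxed Algorithm 2. We prove lower bounds for this effect when the number $M$ of measurements is small relative to the number $N$ of pixels.

Let the initial pixels be independent and uniform on $[1,2]$, let the system matrix have unit column sums, and let the peak of the reference image be at most a fixed multiple of its root mean square. As $M/N\to0$, with high probability, classic EM has relative error at least $1/\sqrt{28}-o(1)$, simultaneously for all positive data and all iteration numbers. For perturbed EM with nonincreasing Kullback–Leibler distance and total relative perturbation at most $D$, we determine the sharp floor. It is positive exactly when $D<\ln2$.

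For total variation steps, the decrease condition in Luo and Zhou's convergence theorem keeps the floor near $1/\sqrt{28}$, provided the initial likelihood gap is small and the iterates have bounded contrast. In a one-view example where these hypotheses hold, Algorithm 2 goes below the floor in one step.

## 1 Introduction

Single-photon emission computed tomography (SPECT) recovers the distribution of a tracer from photon counts. After discretization, one seeks a nonnegative image $x\in\mathbb R^N$ with $Ax\approx b$, where $b\in\mathbb R^M$. The expectation maximization (EM) algorithm [2,3,4] does this by minimizing the Kullback–Leibler (K-L) distance between $b$ and $Ax$. When there are few views, $M\ll N$ and the result depends on the initial image.

Superiorization [5,6] inserts perturbations between the iterations to reduce a second objective, such as total variation (TV). Luo and Zhou [1, Theorem 2.3] gave a convergence theorem for perturbed EM under a decrease condition, and based their Algorithm 1 on it. Their Algorithm 2 replaces that condition by a plain decrease of the K-L distance. In their Experiment 3, the initial pixels were random in $[1,2]$, and only Algorithm 2 proved insensitive to this choice. We ask whether other data, more iterations or better step sizes could remove the damage while keeping the decrease condition.

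Later work on superiorized EM and related methods concerns performance and perturbation resilience [7,8,9]. A condition under which superiorization fails to improve its objective is given in [10]. For the multiplicative algorithm SMART, the role of the initial image is understood [11]: $\ln x^k-\ln x^0$ stays in the range of $A^T$, which has dimension at most $M$. Byrne [12] raises the corresponding question for EM. Recent analyses describe sparse EM limits [13] and interpret EM as mirror descent [14]. We know of no earlier lower bound on the persistence of an initial image that is uniform over matrices, data and stopping times. The dimension argument for SMART is unavailable, because products of backprojections from just two views already give every positive image (Remark 2.5).

In Section 2 we show that an EM run whose final image is not too concentrated is approximated by a product of a *bounded* number of backprojections. This yields the error floor for $M/N\to0$ and reference images of bounded peak. It also covers perturbed runs with nonincreasing K-L distance and bounded total perturbation. In Section 3 we bound the TV perturbations permitted by the decrease condition, for a small likelihood gap and bounded contrast. Section 4 shows that the floor is sharp and separates the two algorithms. Section 5 discusses the limitations.

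The proofs start from an inequality of Csiszár and Tusnády [4]. The random grouping of iterations is inspired by color-coding and sketching [15,16], and the counting method is Warren's [17].

## 2 Persistence of the Initial Image in the EM Iteration

As in [1], $A=(a_{ij})$ is nonnegative, has no zero row and has unit column sums, and $b>0$. We scale $b$ so that $\sum_i b_i=1$. Let $\mathcal S$ be the set of positive vectors in $\mathbb R^N$ with sum one. Products and quotients of vectors are taken pixelwise. Put
$$d_i(x)=(Ax)_i,\qquad f_j(x)=\sum_i\frac{a_{ij}b_i}{d_i(x)},\qquad P(x)=x\,f(x).$$
For probability vectors, write $I(p,q)=\sum_jp_j\ln(p_j/q_j)$ and $J(x)=I(b,Ax)$.

A *run* is a finite or infinite sequence $x^{t+1}=P(y^t)$, where $x^0\in\mathcal S$ and $y^t>0$ is a perturbation of $x^t$. Since $P$ ignores the scale of its argument, we take $y^t\in\mathcal S$. Define
$$\delta^t=\ln\frac{y^t}{x^t},\qquad \theta_t=\max_j\delta_j^t-\min_j\delta^t_j,\qquad D_k=\sum_{t<k}\theta_t .$$
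We call $D_k$ the *total perturbation*. Since $x^t,y^t\in\mathcal S$, we have $|\delta_j^t|\le\theta_t$. With $f^t=f(y^t)$,
$$x^k=x^0\,F\,\exp\Big(\sum_{t<k}\delta^t\Big),\qquad F=\prod_{t<k}f^t. \tag{1}$$

A run is *monotone* if $J(x^{t+1})\le J(x^t)$ for $t\ge1$. Classic EM is monotone with $D_k=0$. Algorithm 2 of [1] is monotone by construction, and Algorithm 1 is monotone because of its decrease condition.

We first recall two known facts [3,4].

**Theorem 2.1.** *Let $x,z\in\mathcal S$.*

1. *$P(z)\in\mathcal S$ and $I(P(z),z)\le J(z)-J(P(z))$.*
2. *Put $w_i=\ln(d_i(z)/d_i(x))$ and $\pi_{ij}=a_{ij}b_i/(d_i(z)f_j(z))$. Then $\sum_i\pi_{ij}=1$ and $\sum_jP_j(z)\pi_{ij}=b_i$. There are $r_j\ge0$ such that*
$$\ln f_j(x)=\ln f_j(z)+\sum_i\pi_{ij}w_i+r_j, \tag{2}$$
$$\sum_jP_j(z)\ln f_j(x)=I(P(z),z)+J(x)-J(z)+\sum_jP_j(z)r_j\ \ge\ J(x)-J(z). \tag{3}$$

Here (2) is Jensen's inequality applied to $f_j(x)/f_j(z)=\sum_i\pi_{ij}e^{w_i}$, and (3) is its average with weights $P_j(z)$.

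Let $\omega(u)=\ln\cosh(u/2)$, and let
$$\mathcal G_m=\Big\{\prod_{l=1}^mA^Tu^l:\ u^1,\dots,u^m\in\mathbb R^M\Big\}$$
be the set of products of $m$ backprojections.

**Theorem 2.2.** *Suppose a monotone run satisfies $D_k\le D$ and $\sum_j(x_j^k)^2/x_j^0\le\chi$. Then:*

1. *The update factors satisfy*
$$\sum_{t<k}\sum_jx_j^k\,\omega(\ln f_j^t)\le Q:=e^D\big(7\ln(1+\chi)+22D\big).$$
2. *For each $\eta\in(0,1)$ there is an integer $m$, depending only on $\chi,D,\eta$, and some $G\in\mathcal G_m$ such that $|G_j-F_j|\le\eta F_j$ outside a set $E$ with $\sum_{j\in E}x^k_j\le\eta$.*

The bound $\chi$ concerns only the final image, so intermediate iterates may be highly concentrated. Neither $Q$ nor $m$ depends on $A,b,M,N$ or $k$. The vector $G$ is built from the completed run, so the theorem does not give a faster algorithm.

**Proof.** The case $k=0$ is trivial because $\mathbf 1=A^T\mathbf 1$. Let $n=k-1\ge0$.

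**Proof of proposition 1.** Assume first that $y^n=x^n$. Put
$$p=x^k,\qquad \kappa=I(p,x^n),\qquad \Delta_t=J(y^t)-J(x^n),\qquad \Lambda=\ln(1+\chi)+D.$$
We have $\Delta_n=0$. For $t<n$ we have $\Delta_t\ge0$, because $J(y^t)\ge J(x^{t+1})\ge J(x^n)$.

Let $L_j=\max\{0,\ln(p_j/x_j^0)\}$. Then $\ln F_j\le L_j+D$ and $\sum_jp_je^{L_j}\le1+\chi$. Jensen's inequality gives the usual variational bound
$$\sum_jq_jL_j\le I(q,p)+\ln(1+\chi)\qquad(q\in\mathcal S). \tag{4}$$

*Step 1: the likelihood gaps.* Apply Theorem 2.1 with $z=x^n$ and $x=y^t$. Denote the resulting quantities by $w_i^t$ and $r_j^t$, and put $R_t=\sum_jp_jr_j^t$. Summing (3) over $0\le t\le n$ and using (4) with $q=p$, we get
$$k\kappa+\sum_t\Delta_t+\sum_tR_t=\sum_jp_j\ln F_j\le\Lambda. \tag{5}$$

*Step 2: the distance to the final image.* For $0\le s\le n$, apply (3) with $z=y^s$:
$$I(x^{s+1},p)=-\sum_{t=s+1}^n\sum_jx_j^{s+1}(\ln f_j^t+\delta_j^t)\le\sum_{t=s+1}^n(\Delta_s-\Delta_t)+D\le k\Delta_s+D. \tag{6}$$

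*Step 3: the variation of the projections.* Put $V_s=\sum_ib_i\omega(w_i^s)$ and $z=(y^s+x^n)/2$. Since $d_i(z)=\sqrt{d_i(y^s)d_i(x^n)}\cosh(w_i^s/2)$,
$$J(z)=J(x^n)+\Delta_s/2-V_s.$$
Moreover,
$$P_j(z)=\sum_ia_{ij}b_i\frac{y_j^s+x_j^n}{d_i(y^s)+d_i(x^n)}\le x_j^{s+1}+p_j.$$
Sum (3) for this $z$ over $x=y^0,\dots,y^n$, and then use (4) and (6):
$$k(V_s-\Delta_s/2)\le\sum_jP_j(z)\ln F_j\le D+\sum_j(x_j^{s+1}+p_j)L_j\le k\Delta_s+2\Lambda .$$
Therefore
$$V_s\le\tfrac32\Delta_s+2\Lambda/k. \tag{7}$$

*Step 4: the update factors.* The function $\omega$ is convex and $\frac12$-Lipschitz. The inequality $\cosh 2u\le\cosh^4u$ and convexity give $\omega(u+v)\le2\omega(u)+2\omega(v)$. Thus (2) implies
$$\omega(\ln f_j^t)\le2\omega(\ln f_j^n)+2\sum_i\pi_{ij}\omega(w_i^t)+r_j^t/2 .$$
Comparing derivatives shows that $\omega(u)\le e^{-u}-1+u$, so $\sum_jp_j\omega(\ln f_j^n)\le\kappa$. By (5) and (7),
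$$\sum_t\sum_jp_j\omega(\ln f_j^t)\le2k\kappa+3\sum_t\Delta_t+\tfrac12\sum_tR_t+4\Lambda\le7\Lambda .$$

If $y^n\ne x^n$, replace $y^n$ by $x^n$. The run remains monotone. Each $f_j^n$ and each $x_j^k$ changes by a factor in $[e^{-D},e^D]$, so $\chi$ may be replaced by $e^{2D}\chi$. The original sum is then at most
$$e^D\big(7\ln(1+e^{2D}\chi)+7D+D/2\big)\le Q.$$

**Proof of proposition 2.** We begin with a scalar estimate. Let $z_0,\dots,z_n$ be real numbers, and let $h(0),\dots,h(n)$ be independent and uniform on $\{1,\dots,m\}$. We claim that
$$\mathbb E\Big[\prod_t(1+z_t)-\prod_{l=1}^m\Big(1+\sum_{h(t)=l}z_t\Big)\Big]^2\le\frac{24}m\,\Xi,\qquad \Xi=\exp\Big(4\Big|\sum_tz_t\Big|+10\sum_tz_t^2\Big). \tag{8}$$

The difference in brackets is the sum of $\prod_{t\in S}z_t$ over the sets $S$ on which $h$ is not injective. Expand its square, and classify the pairs $S,S'$ by
$$\lambda=|S\setminus S'|,\qquad\mu=|S'\setminus S|,\qquad\nu=|S\cap S'|.$$
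The probability that $h$ is injective on neither set depends only on $\lambda,\mu,\nu$, and it is at most $\binom{\lambda+\nu}2/m$. The sum of the monomials in this class is the coefficient of $u^\lambda v^\mu w^\nu$ in
$$\prod_t\big(1+(u+v)z_t+wz_t^2\big).$$
For complex $a$ we have $|1+a|\le1+\operatorname{Re}a+|a|^2/2$. On $|u|=|v|=|w|=2$, the $t$th factor therefore has modulus at most $\exp(z_t\operatorname{Re}(u+v)+10z_t^2)$. By Cauchy's estimate, the coefficient has modulus at most $2^{-\lambda-\mu-\nu}\Xi$. Since $\sum_{\lambda,\mu,\nu\ge0}2^{-\lambda-\mu-\nu}\binom{\lambda+\nu}2=24$, this proves (8).

Call a pixel $j$ *regular* if
$$\sum_t\omega(\ln f_j^t)\le4Q/\eta\qquad\text{and}\qquad \eta/4\le x_j^k/x_j^0\le4\chi/\eta .$$
Each of these three inequalities fails on a set of $x^k$-mass at most $\eta/4$, by proposition 1 and Markov's inequality.

At a regular pixel, $\ln F_j$ and all $\ln f_j^t$ lie in a bounded interval determined by $\chi,D,\eta$. When $\ln f$ lies in that interval, both $(f-1)^2$ and $f-1-\ln f$ are at most a constant times $\omega(\ln f)$. Hence, for $z_t=f_j^t-1$, the numbers $\sum_tz_t^2$, $|\sum_tz_t|$ and $1/F_j$ are bounded in terms of $\chi,D,\eta$.

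Use the same random $h$ at every pixel, and set
$$G=\prod_{l=1}^m\Big(\mathbf 1+\sum_{h(t)=l}(f^t-\mathbf 1)\Big).$$
Both $\mathbf 1$ and $f^t$ lie in the range of $A^T$, so $G\in\mathcal G_m$. By (8), the expected $x^k$-mass of the regular pixels with $|G_j-F_j|>\eta F_j$ is at most $C(\chi,D,\eta)/m$. Choose $m$ so that this is at most $\eta/4$, and choose an $h$ for which the mass does not exceed its expectation. ∎

The set $\mathcal G_m$ has few distinguishable elements when $M\ll N$.

**Lemma 2.3.** *Given $m$, $R\ge1$, $\eta\in(0,1)$ and $c>0$, there is $\alpha>0$ with the following property. For every $A$ with $M\le\alpha N$, there is a set $\mathcal N\subset[0,R]^N$ of size at most $e^{cN}$ such that each $G\in\mathcal G_m$ has a $G'\in\mathcal N$ with $|G_j-G_j'|\le\eta$ whenever $0\le G_j\le R$.*

**Proof.** Clip $G_j$ to $[0,R]$ and round it down to a multiple of $\eta$. With $q=\lceil R/\eta\rceil$, the result is determined by the signs of the $qN$ polynomials $G_j-l\eta$, $1\le l\le q$. These have degree at most $m$ in $mM$ variables.

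Warren's theorem [17], in the form of [18], says that $n\ge\nu$ polynomials of degree at most $d$ in $\nu$ real variables have at most $(8edn/\nu)^\nu$ sign patterns in $\{-,0,+\}^n$. For $\alpha\le1/m$ this gives
$$\ln|\mathcal N|\le mM\ln(8eqN/M)\le m\alpha\ln(8eq/\alpha)\,N,$$
which is at most $cN$ for small $\alpha$. ∎

From now on, $\xi_1,\dots,\xi_N$ are independent and uniform on $[1,2]$, and $x^0=\xi/\sum_j\xi_j$. By (1), for every $\lambda>0$ we can write
$$\lambda x_j^k=\xi_j\Phi_je^{\zeta_j},\qquad 0\le\zeta_j\le D_k, \tag{9}$$
where $\Phi$ is a positive multiple of $F$. Since $\mathcal G_m$ is closed under scaling, proposition 2 of Theorem 2.2 also applies to $\Phi$.

Fix a nonzero reference image $x^\dagger\ge0$, independent of $\xi$. We say it has *peak at most $K$* if $\max_jx^\dagger_j\le K\|x^\dagger\|_2/\sqrt N$. Define
$$\operatorname{err}(x)=\min_{\lambda\in\mathbb R}\frac{\|\lambda x-x^\dagger\|_2}{\|x^\dagger\|_2}.$$
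A lower bound for $\operatorname{err}$ is also one for the RMSE used in [1]. The floor is given by
$$\sigma(D)^2=\min_{a\ge0}\ \mathbb E\operatorname{dist}\big(1,[a\xi_1,\,ae^D\xi_1]\big)^2 .$$
The minimum is attained with $0<a\le1$. The function $\sigma$ is continuous and nonincreasing, and it is positive exactly for $D<\ln2$. Also,
$$\sigma(0)^2=1-\frac{(\mathbb E\xi_1)^2}{\mathbb E\xi_1^2}=\frac1{28}.$$

**Theorem 2.4.** *For all $K\ge1$, $D\ge0$ and $\varepsilon>0$ there are $\alpha,c>0$ with the following property. Fix $A$ with $M\le\alpha N$ and $x^\dagger$ with peak at most $K$. With probability at least $1-e^{-cN}$,*
$$\operatorname{err}(x^k)\ge\sigma(D)-\varepsilon$$
*holds simultaneously for all $b>0$, all $k$, and all monotone runs from $x^0$ with $D_k\le D$. For $D=0$, this gives $\operatorname{err}(x^k)\ge1/\sqrt{28}-\varepsilon$ for every classic EM iterate.*

The data, the perturbations and the stopping time may all be chosen after seeing $\xi$ and $x^\dagger$. The data need not be consistent.

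**Proof.** We may assume $D<\ln2$ and $\|x^\dagger\|_2^2=N$. Choose $\eta\in(0,1)$ with $14K\sqrt\eta\le\varepsilon$. Take $m$ from Theorem 2.2 for the parameters $(8K^2,D,\eta^2)$. Take $\mathcal N$ from Lemma 2.3 with $R=4K$, accuracy $\eta$ and $|\mathcal N|\le e^{\eta^2N}$.

*Step 1: the random event.* For $a\ge0$, put
$$\ell_j(a)=\min\big\{x_j^\dagger,\ \operatorname{dist}(x_j^\dagger,[a\xi_j,ae^D\xi_j])\big\}\in[0,K].$$
Then $\mathbb E\ell_j(a)^2\ge\sigma(D)^2(x_j^\dagger)^2$. Indeed, for $a\le x_j^\dagger$ the distance is at most $x_j^\dagger$, and the definition of $\sigma$ applies. For $a>x_j^\dagger$ we have $\ell_j(a)\ge\ell_j(x_j^\dagger)$.

Hoeffding's inequality and a union bound show that, with probability at least $1-e^{-\eta^2N}$,
$$\frac1N\sum_j\ell_j(G'_j)^2\ge\sigma(D)^2-K^2\eta\qquad\text{for every }G'\in\mathcal N. \tag{10}$$
Assume this event holds.

*Step 2: an accurate image is not concentrated.* We need only consider runs with $\operatorname{err}(x^k)\le\sigma(D)$. Let $u=\lambda x^k$ be the orthogonal projection of $x^\dagger$ onto the line through $x^k$. Then
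$$N/2\le\|u\|_2^2=\langle u,x^\dagger\rangle\le N.$$
Since $\lambda=\sum_ju_j$, it follows that $N/(2K)\le\lambda\le N$. As $x_j^0\ge1/(2N)$,
$$\sum_j(x_j^k)^2/x_j^0\le2N^2/\lambda^2\le8K^2.$$
Theorem 2.2 now gives $G\in\mathcal G_m$ approximating $\Phi$ in (9) outside a set $E$ of $x^k$-mass at most $\eta^2$. At most $\eta N$ pixels of $E$ have $u_j\ge\eta$. Let $G'\in\mathcal N$ correspond to $G$.

*Step 3: comparison of the errors.* We claim that at all other pixels
$$\ell_j(G_j')\le|u_j-x_j^\dagger|+12K\eta .$$
If $u_j<\eta$ or $u_j>2K$, this follows from $\ell_j\le x_j^\dagger\le K$. Otherwise $j\notin E$ and $\Phi_j\le2K$, so $|G_j'-\Phi_j|\le3K\eta$. Then $\xi_jG_j'e^{\zeta_j}$ is within $12K\eta$ of $u_j$, which proves the claim.

By (10) and the triangle inequality,
$$\sigma(D)-K\sqrt\eta\le\operatorname{err}(x^k)+12K\eta+K\sqrt\eta .$$
The theorem follows from the choice of $\eta$. ∎

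**Remark 2.5.** The multiplicative form (1) alone gives no floor. Let $A$ measure the row and column sums of a square image. The backprojections of positive vectors are the arrays $(r_p+c_q)$ with $r,c>0$. They include all positive functions of $p$ alone and of $q$ alone.

Set all $r_p,c_q$ to $1/2$, except $r_{p_0}=c_{q_0}=a/2$. Then multiply row $p_0$ and column $q_0$ by $2/(1+a)$. The product is $4a/(1+a)^2$ at $(p_0,q_0)$ and $1$ elsewhere. This value ranges over $(0,1]$, so every positive image is a product of backprojections, although $M=2\sqrt N$.

**Remark 2.6.** Attenuation makes the column sums $H_j$ unequal. Theorem 2.4 remains true if $\max_jH_j\le K\min_jH_j$. Apply Theorem 2.2 to the matrix $(a_{ij}/H_j)$ and the normalized images proportional to $(H_jx_j)$. Formula (9) is unchanged, while $\chi$ and the mass of $E$ change by factors of at most $K^3$ and $K$.

## 3 Limits of the TV-Superiorized EM Algorithm

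Theorem 2.4 says how much perturbation is needed to remove the initial noise. We now estimate how much the decrease condition of [1] permits.

Let the image be $W\times W$, with
$$TV(x)=\sum_{p,q<W}\sqrt{(x_{p+1,q}-x_{p,q})^2+(x_{p,q+1}-x_{p,q})^2}.$$
A *TV step* is $y^t=x^t-\beta_ts^t>0$, where $s^t\in\partial TV(x^t)$ and $\beta_t\ge0$. Any normalization of $s^t$ is absorbed in $\beta_t$. Every subgradient satisfies $|s_j|\le2+\sqrt2<4$ and $\sum_js_j=0$, so $y^t\in\mathcal S$.

For a given step, put
$$w_j=1-x_j^t/y_j^t,\qquad S^\pm=\{j:\pm w_j>0\},\qquad \mu^+=\min_{S^+}w_j,\qquad\mu^-=\max_{S^-}|w_j|,$$
with empty extrema read as zero. The step *passes the decrease condition* if
$$\mu^-B^--\mu^+B^+\le J(y^t)-J(x^{t+1}) \tag{11}$$
for some $B^-\ge\sum_{S^-}x_j^{t+1}$ and $B^+\le\sum_{S^+}x_j^{t+1}$. Condition 3 of [1, Theorem 2.3] implies (11) for every value $\rho\ge0$ of its parameter. So does the computable version used in Algorithm 1.

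The *contrast* of a positive image is $\max_jx_j/\min_jx_j$. The *likelihood gap* is $g=J(x^0)-\inf_{\mathcal S}J$.

**Theorem 3.1.** *For $K\ge2$ and $\varepsilon>0$ there are $g_0,\alpha,c>0$, and a constant $C_K$ depending only on $K$, with the following property. Fix $A$ with $M\le\alpha N$ and $x^\dagger$ with peak at most $K$. With probability at least $1-e^{-cN}$, the following holds for all $b>0$, all $k$ and all runs of TV steps from $x^0$. If*

1. *$g\le g_0$,*
2. *$x^0,\dots,x^{k-1}$ have contrast at most $K$, and*
3. *the first $k$ steps pass (11),*

*then*
$$D_k\le C_K\,g\qquad\text{and}\qquad\operatorname{err}(x^k)\ge1/\sqrt{28}-\varepsilon .$$

No rule for the step sizes is assumed. The proof rests on two observations. Condition (11) demands a decrease of $J$ whenever two pixels move in the same direction by different relative amounts. The surviving noise ensures that every TV step has many such pairs.

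**Proof.** Below, $c_1,c_2,\dots$ and $C_1$ are positive constants depending only on $K$. Since $N\ge1/\alpha$, we may assume that $N$ is large.

*Step 1: the required decrease.* From $\ln u\ge1-1/u$,
$$J(x^t)-J(y^t)\ge\sum_j(y_j^t-x_j^t)f_j(y^t)=\sum_jw_jx_j^{t+1}.$$
Together with (11), this gives
$$J(x^t)-J(x^{t+1})\ge\sum_{S^+}(w_j-\mu^+)x_j^{t+1}+\sum_{S^-}(\mu^--|w_j|)x_j^{t+1}. \tag{12}$$
All terms on the right are nonnegative, so $J(x^t)$ is nonincreasing from $t=0$. If $j,l$ both belong to $S^+$, or both to $S^-$, their two terms sum to at least
$$|w_j-w_l|\min\{x_j^{t+1},x_l^{t+1}\}. \tag{13}$$

*Step 2: a local property of TV.* Choose at least $N/30$ disjoint blocks, each consisting of three disjoint $3\times3$ squares. For positive pixel values $X\in\mathbb R^{27}$ on a block, let $q_\nu$ be the partial derivative of TV at the $\nu$th centre, divided by the value of that centre. It depends only on the $\nu$th square. Put
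$$\Gamma(X)=\min\{|q_1|,|q_2|,|q_3|,|q_1-q_2|,|q_1-q_3|,|q_2-q_3|\}.$$
Set $\Gamma(X)=0$ if $X$ is not positive or if a term of TV involving a centre vanishes. Where $\Gamma>0$, all subgradients agree with the partial derivatives at the centres.

The set $\{\Gamma>0\}$ is open, and $\Gamma$ is continuous on it. This set is also dense in the positive orthant. Indeed, for generic surrounding values, TV is smooth and strictly convex in the central value, so an arbitrarily small change makes every $q_\nu$ nonzero. Multiplying one square by $a$ divides its $q_\nu$ by $a$, so another small change makes the three values distinct.

Let $U_\tau$ be the open set of $X$ such that $\Gamma>\tau$ on the closed sup-norm ball of radius $\tau$ about $X$. There is $\tau=\tau(K)>0$ such that
$$\Pr(Z\xi\in U_\tau)\ge\tau\qquad\text{for all }Z\in[1/(4K),4K]^{27}, \tag{14}$$
where $\xi$ is restricted to the block. To see this, fix $Z^\circ$. By density, some $\xi^\circ\in(1,2)^{27}$ has $\Gamma(Z^\circ\xi^\circ)>0$. For small $\tau$, all $(Z,\xi)$ near $(Z^\circ,\xi^\circ)$ satisfy $Z\xi\in U_\tau$. This proves (14) near $Z^\circ$, and compactness gives a uniform $\tau$.

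*Step 3: the random event.* Fix $\eta\in(0,1)$ sufficiently small in terms of $K$ and $\tau$. Take $m$ from Theorem 2.2 for the parameters $(2K,1,\eta)$. Take $\mathcal N$ from Lemma 2.3 with $R=4K$, accuracy $\eta$ and $|\mathcal N|\le e^{\tau^2N/120}$.

For $G'\in\mathcal N$, let $\widehat G$ be $G'$ clipped to $[1/(4K),4K]$. The blocks are independent. By (14), Hoeffding's inequality and a union bound, with probability at least $1-e^{-\tau^2N/120}$ every $G'\in\mathcal N$ has at least $\tau N/60$ blocks on which $\widehat G\xi\in U_\tau$. Assume this event holds.

*Step 4: one iteration.* Let $t<k$, and suppose that $D_t\le\eta$. The image $X=Nx^t$ has values in $[1/K,K]$, so $\sum_j(x_j^t)^2/x_j^0\le2K$. Write $X_j=\xi_j\Phi_je^{\zeta_j}$ as in (9). Then $e^{-\eta}/(2K)\le\Phi_j\le K$.

Theorem 2.2 and Lemma 2.3 give $G'\in\mathcal N$ with $|G_j'-\Phi_j|\le2K\eta$ at all but $K\eta N$ pixels. For small $\eta$, the pixels where this holds satisfy $\widehat G_j=G_j'$ and
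$$|X_j-\widehat G_j\xi_j|\le5K\eta\le\tau .$$
Also, $I(P(x^t),x^t)\le g$ by Theorem 2.1. Since $f\ln f-f+1$ is nonnegative, and exceeds $1/7$ for $f\le1/2$, at most $7KgN$ pixels have $f_j(x^t)<1/2$.

Choose $\eta$ and $g_0$ with $K\eta+7Kg_0\le\tau/120$. At least $\tau N/120$ blocks then have $\Gamma(X)>\tau$ and $f_j(x^t)\ge1/2$ at all their pixels. Call these blocks *good*.

Write $Y=Ny^t=X-\beta s$, where $s=s^t$ and $\beta=N\beta_t$. We may assume $\beta>0$. Put $q_j=s_j/X_j$. The centres of the good blocks give $\sum_j|s_j|\ge c_1N$. Since $\sum_js_j=0$, some $s_j$ is at least $c_1/2$, and $Y>0$ forces $\beta\le2K/c_1$. Hence $Y\le C_1X$ and $f(y^t)\ge f(x^t)/C_1$.

In each good block there are two centres $j,l$ for which $q_j,q_l$ have the same sign. For this pair, (13) is at least
$$\frac{\beta|q_j-q_l|X_jX_l}{Y_jY_l}\cdot\frac{\min\{Y_j,Y_l\}}{2C_1N}\ge\frac{c_2\beta}N .$$
Summing over the good blocks in (12), we obtain
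$$c_3\beta\le J(x^t)-J(x^{t+1})\le g_0 .$$
For small $g_0$ this gives $|\beta q_j|\le4K\beta\le1/2$ at every pixel. Since $\delta_j^t=\ln(1-\beta q_j)$,
$$\theta_t\le16K\beta\le C_K\big(J(x^t)-J(x^{t+1})\big),\qquad C_K=16K/c_3. \tag{15}$$

*Step 5: induction.* Choose $g_0$ with $C_Kg_0\le\eta$. Starting from $D_0=0$ and summing (15), we obtain $D_t\le C_Kg\le\eta$ successively for all $t\le k$.

Finally, decrease $g_0$ so that $\sigma(C_Kg_0)\ge\sigma(0)-\varepsilon/2$. Apply Theorem 2.4 with $D=C_Kg_0$ and $\varepsilon/2$, and intersect the two random events. ∎

## 4 Examples

All limits in this section are in probability as $N\to\infty$.

**Example 1: the floor $\sigma(D)$ is attained.** Let $M=1$ and $x^\dagger=\mathbf 1$. Then $P$ only normalizes its argument, and every run is monotone. Take the minimizer $a$ in the definition of $\sigma(D)$. Before normalization, let $y_j^0$ be the point of $[a\xi_j,ae^D\xi_j]$ nearest to $1$. Then $D_1\le D$. The law of large numbers and Theorem 2.4 give $\operatorname{err}(x^1)\to\sigma(D)$.

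**Example 2: the constant $1/\sqrt{28}$ requires $M/N\to0$.** Let $M=\lfloor aN\rfloor$ with $0<a<1$. Measure $M-1$ pixels separately and the remaining pixels in one bin, with exact data from $x^\dagger=\mathbf 1$. One classic EM step corrects the separately measured pixels and rescales the others. Since $\operatorname{Var}\xi_1/(\mathbb E\xi_1)^2=1/27$,
$$\operatorname{err}(x^1)^2\to\frac{1-a}{28-a}<\frac1{28}.$$

**Example 3: the two algorithms are separated.** Let $W$ be a power of two, and let $A$ measure the $W$ row sums. This is a single view with $M=\sqrt N$. For a fixed $0<a\le1/3$, let $x^\dagger$ equal $1+a$ on the upper half and $1-a$ on the lower half. Put $b=Ax^\dagger/N$.

Algorithm 2 accepts a trial image $y$ if its objective is no larger than that of $x^t$ and $J(P(y))<J(x^t)$. For TV, its first trial image is $x^0-\beta s^0/\|s^0\|_\infty$, where $\beta$ is the initial step size.

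**Theorem 4.1.** *There are absolute constants $\beta_*>0$ and $\sigma_*<1/\sqrt{28}$ with the following property. For each $\varepsilon>0$ and each sufficiently small fixed $a>0$, the following hold in Example 3 with probability tending to one.*

1. *Every run of TV steps from $x^0$ that pass (11) has $\operatorname{err}(x^k)\ge1/\sqrt{28}-\varepsilon$ for every $k$.*
2. *Algorithm 2 with TV and initial step size $\beta_*/N$ accepts its first trial, and $\operatorname{err}(x^1)\le\sigma_*$.*
3. *Algorithm 2 with hard thresholding in the orthonormal Haar basis at level $\sqrt W/N$ accepts its first trial, and $\operatorname{err}(x^1)=0$.*

**Proof.** All row means of $\xi$ tend to $3/2$ uniformly, by Hoeffding's inequality. Hence
$$g=J(x^0)\to\tfrac12\big[(1+a)\ln(1+a)+(1-a)\ln(1-a)\big]\in(0,a^2].$$
For every $y>0$ we have $J(P(y))=0$. The first K-L test of Algorithm 2 therefore passes with probability tending to one.

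**Proof of proposition 1.** Apply Theorem 3.1 with $K=32$. Decrease $g_0$ so that $C_Kg_0\le\ln2$, and take $a^2<g_0$.

The factors $f^t$ are constant on rows. If $D_k\le\ln2$, then (1) shows that each row of $x^k$ has contrast at most $4$. The row sums differ by a factor of at most $2$, so $x^k$ has contrast at most $32$. Conversely, if $x^0,\dots,x^{k-1}$ have contrast at most $32$, Theorem 3.1 gives $D_k\le\ln2$. By induction, Theorem 3.1 applies for every $k$.

**Proof of proposition 2.** Let $s=\nabla TV(\xi)$, which exists almost surely. Away from the boundary, $(\xi_j,s_j)$ is a bounded stationary field with finite range of dependence, so spatial averages obey the law of large numbers.

Let $\psi(u)$ be the expected value of an interior term of $TV(\xi-us)$. Summation by parts and dominated convergence give
$$\mathbb Es_j=0,\qquad\mathbb E\xi_js_j=\psi(0)>0,\qquad\psi'(0)=-\mathbb Es_j^2<0 .$$
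Fix $u\in(0,1/8)$ small enough that $\psi(u)<\psi(0)$ and that $Y=\xi-us$ satisfies
$$\operatorname{Var}Y_j=\tfrac1{12}-2u\psi(0)+u^2\mathbb Es_j^2<\tfrac1{12}.$$

A pixel near $2$ surrounded by pixels near $1$ has $s_j$ near $2+\sqrt2$. Thus $\|s\|_\infty\to2+\sqrt2$. With $\beta_*=\frac23(2+\sqrt2)u$, the trial image is $(\xi-u_Ns)/\sum_j\xi_j$, where $u_N\to u$. With probability tending to one, it is positive and passes the TV test.

The EM step divides each row by its mean and multiplies it by $x^\dagger/N$. The row means of $Y$ lie in $[1/2,5/2]$, and all but $o(W)$ of them are $3/2+o(1)$. Therefore
$$\operatorname{err}(x^1)^2\to\frac{\operatorname{Var}Y_j}{9/4+\operatorname{Var}Y_j}<\frac1{28}.$$
The limit does not depend on $a$. Choose $\sigma_*^2$ strictly between it and $1/28$.

**Proof of proposition 3.** The constant Haar coefficient of $x^0$ is $W/N$. By Hoeffding's inequality, each other coefficient reaches $\sqrt W/N$ in modulus with probability at most $2e^{-2W}$. With probability tending to one, thresholding therefore leaves only the constant image. It does not increase the $l^1$-norm of the coefficients, and the next EM step gives $x^1=x^\dagger/N$. ∎

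## 5 Conclusions and Discussions

When $M/N\to0$ and the reference image has bounded peak, no choice of positive data or stopping time lets classic EM remove the noise of a random initial image. Monotone superiorization with total perturbation $D$ can lower the floor to $\sigma(D)$ and no further. For a small likelihood gap and bounded contrast, the decrease condition of [1] allows too little TV perturbation to lower it appreciably. In that regime, better step sizes cannot give the TV version of Algorithm 1 the robustness observed for Algorithm 2.

The results are asymptotic, and our proof gives very small values of $\alpha$. They do not cover Experiment 3 of [1] itself, where $M/N\approx0.47$. Its reported errors are $0.211$–$0.254$ for classic EM and Algorithm 1, and $0.147$–$0.187$ for Algorithm 2. These lie on opposite sides of $1/\sqrt{28}\approx0.189$, but they also include the effect of noisy data.

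Theorem 3.1 assumes an initial image scaled to the total counts and TV steps that remain positive without repair. We do not know whether its contrast hypothesis can be removed in general. The sharp floor for a fixed positive ratio $M/N$ also remains open.
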